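\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Linear structures and sharp cheap-control asymptotics in nonholonomic optimal tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal trajectory tracking for smooth control-affine systems with independent inputs, fixed end points, and control penalty $\eps^2$. L\"ober argued by matched asymptotics that the limit $\eps\to0$ obeys linear equations if the input fields span a fixed subspace and the drift is affine modulo that subspace. We prove this, for global optima and in the mean square sense, under the weaker condition that the input fields together with their Lie brackets span the subspace. We also find the correction. If brackets of length at most $k\ge2$, with bounded coefficients, supply the velocity that the limiting trajectory needs, then the optimal cost exceeds its limit by $(K+o(1))\eps^{2k/(3k-2)}$. For $k=2$ we assume a polynomial growth bound, and $K$ consists of two boundary layer terms and an integrated nuclear norm. For $k\ge3$, $K$ comes from an impulse control problem, which we solve when the brackets of length $k$ add a single direction. If these brackets are needed on a set of times of positive measure, then $K>0$ and the control energy diverges inside the time interval. Boundary layers alone then fail to describe the limit.
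\end{abstract}

\maketitle

\paragraph{Introduction.}

A controlled system can stay arbitrarily close to a curve that violates its equations of motion. Take a unicycle with position $(x_1,x_2)$ and heading $x_3$,
\begin{equation}
\dot x_1=u_1\cos x_3,\quad \dot x_2=u_1\sin x_3,\quad \dot x_3=u_2 .\label{unicycle}
\end{equation}
It cannot slide sideways, but rapidly alternating driving and turning moves it sideways along the Lie bracket of its two input fields. When control is cheap, it therefore acts like a system with three inputs. This raises two questions. Does such a system have a simple optimal tracking limit, and what does it cost to approach that limit?

In this letter we answer both questions for a class of systems defined by Lie brackets. Our starting point is the work of L\"ober \cite{loeber}. He found by a formal expansion that, under a \textit{linearizing assumption}, the limit is given by linear outer equations and two boundary layers. His assumption excludes Eq.~\eqref{unicycle} and every other nonholonomic system. We remove this restriction, replace the formal expansion by a proof of convergence, and obtain the rate with its constant.

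Boundary layers in cheap control are classical, both for linear systems and for nonlinear systems in suitable normal forms \cite{omalley,sannuti,seron}. Guerra and Sarychev \cite{guerra} asked how fast the control must grow as the tracking cost approaches its infimum. They solved the linear and the driftless case and gave bounds for commuting inputs, leaving aside noncommuting inputs with drift. That brackets allow arbitrary curves to be approximated is also classical \cite{haynes,liu}. The closest quantitative results concern the least $L^1$ norm of a control that keeps the state in a sub-Riemannian tube. Its order is known \cite{jean,jeanprandi}. Exact constants are known for several driftless classes \cite{gauthier} and for generic corank one systems with drift \cite{motta}. A quadratic cost, unlike a tube, tolerates brief large excursions, and this leads to different exponents.

The task is to minimize
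\begin{equation}
\J_\eps(u)=\frac12\int_0^T\bigl(|x-x_d|^2+\eps^2|u|^2\bigr)\,dt\label{cost}
\end{equation}
over the \textit{admissible} controls. These are the $u\in L^2([0,T];\RR^p)$ for which
\begin{equation}
\dot x=R(x)+B(x)u\label{system}
\end{equation}
has a solution in $\RR^n$ with $x(0)=x_0$ and $x(T)=x_T$. Throughout, $R$ and $B$ are $C^\infty$, $B(x)$ has rank $p$ for all $x$, and the desired trajectory $x_d$ is $C^2$. A positive definite weight matrix $S$ on the state, as in Ref.~\cite{loeber}, is reduced to Eq.~\eqref{cost} by the substitution $x\mapsto S^{1/2}x$.

\paragraph{Outer equations and a weaker linearizing assumption.}

Let $B_1,\dots,B_p$ be the columns of $B$. Let $B_I$ denote their iterated brackets, of length $|I|$, with $[f,g]=Dg\,f-Df\,g$. Put $\Delta^j(x)=\operatorname{span}\{B_I(x):|I|\le j\}$. We make three assumptions.

(L1) There is a subspace $E\subset\RR^n$ such that $\bigcup_j\Delta^j(x)=E$ for all $x$. We write $P$ for the orthogonal projector onto $E$, and $Q=1-P$.

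(L2) $QR(x)=QAx+Qb$ with constant $A$ and $b$.

(L3) The set $\mathcal L$ of all $x\in L^2$ with $Qx\in H^1$ and
\begin{gather}
\tfrac{d}{dt}Qx=QAx+Qb,\label{reduced}\\
Qx(0)=Qx_0,\qquad Qx(T)=Qx_T,\nonumber
\end{gather}
is not empty.

L\"ober's assumption is the special case $\Delta^1(x)\equiv E$ of (L1) and (L2). A bracket-generating system has $E=\RR^n$ and satisfies all three assumptions with any drift. Since $QB=0$, every admissible trajectory lies in $\mathcal L$, so (L3) is necessary for the problem to make sense.

The set $\mathcal L$ is a closed affine subspace of $L^2$. Let $X$ be the orthogonal projection of $x_d$ onto it, and let $\J_*=\frac12\|X-x_d\|_{L^2}^2$. Finding $X$ is a regular linear-quadratic problem with control $PX$ and linear terminal constraints. Hence $X$ solves Eq.~\eqref{reduced} together with
\begin{align}
-\dot\Lambda&=QA^T\Lambda+Q(X-x_d),\qquad P\Lambda=0,\nonumber\\
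PX&=Px_d-PA^T\Lambda .\label{outer}
\end{align}
In particular, $X$ is $C^2$. These are the linear outer equations of Ref.~\cite{loeber}, with the range of $B$ replaced by $E$. They do not involve $PR$, and they involve $B$ only through $E$.

With $e=x-X$, Pythagoras' theorem gives, for every admissible control,
\begin{gather}
\J_\eps(u)=\J_*+F_\eps([0,T]),\label{pyth}\\
F_\eps(I)=\frac12\int_I\bigl(|e|^2+\eps^2|u|^2\bigr)\,dt .\nonumber
\end{gather}
The difficulty is that $X$ need not solve Eq.~\eqref{system} for any control. The missing velocity $v(t)=\dot X(t)-R(X(t))$ lies in $E$, but in general not in $\Delta^1(X(t))$. We fix an integer $k\ge2$ such that
\begin{equation}
v(t)=\sum_{|I|\le k}\alpha_I(t)B_I(X(t)),\quad\alpha_I\text{ bounded}.\label{order}
\end{equation}
By compactness there is an $r$ with $\Delta^r(X(t))=E$ for all $t$. Every $k\ge\max(r,2)$ satisfies Eq.~\eqref{order}, and smaller values may do so too.

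\paragraph{Boundary layers and pulses.}

During a fast transition the drift has no time to act, and the state follows a \textit{horizontal path} $\dot\gamma=B(\gamma)u$. As in the theory of phase transitions \cite{modica}, the inequality $F_\eps\ge\eps\int|e||u|$ suggests measuring such paths by a weighted length. For $y'\in y+E$ put
\begin{equation}
D(y,y')=\inf\int|\gamma-y|\,|u|\,ds,
\end{equation}
where the infimum is over horizontal paths from $y$ to $y'$. The boundary layers will cost $\eps D_0$ and $\eps D_T$, with $D_0=D(X(0),x_0)$ and $D_T=D(X(T),x_T)$.

The same function measures short pulses inside the time interval. For $y=X(t)$, let $W_t$ be the orthogonal complement of $\Delta^{k-1}(y)$ in $\Delta^k(y)$. Let $\pi$ be the orthogonal projector onto $W_t$, and put $\bar v=\pi v(t)$. For $w\in W_t$ define
\begin{equation}
\Phi_t(w)=\liminf_{h\downarrow0,\;E\ni w'\to w}h^{-2/k}D(y,y+hw').\label{Phi}
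\end{equation}
Appendix A of the Supplemental Material (SM) expresses $\Phi_t$ through the nilpotent approximation at $y$ and shows that it is comparable to $|w|^{2/k}$.

A heuristic count now predicts the exponent. A steady oscillation producing the velocity $\bar v$ has period $\eps$ and amplitude $\eps^{1/k}$, and costs $\eps^{2/k}$. For $k\ge3$, however, the cost of a displacement is strictly concave in its size. It is then cheaper to let the error grow for a time $\tau$ and remove it by one pulse. The cost per unit time is of order $\tau^2+\eps\tau^{2/k-1}$, which is smallest for
\begin{equation}
\tau=\eps^\beta,\qquad\beta=\frac{k}{3k-2}.
\end{equation}
This is the balance familiar from Harris's lot size problem \cite{harris} and from two-scale sawtooth microstructures \cite{alberti}.

To define the constant, call a function $z:[0,L]\to W_t$ a \textit{profile} if
\begin{equation}
z(s)=z_0-\bar vs+\sum_{s_i\le s}w_i
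\end{equation}
with finitely many jumps $w_i\in W_t$ at times $s_i\in[0,L]$. Its cost is
\begin{equation}
\E(z)=\frac12\int_0^L|z|^2ds+\sum_i\Phi_t(w_i).
\end{equation}
The infimum $m_t(L)$ of $\E$ is superadditive in $L$. For $k\ge3$ we set
\begin{equation}
c(t)=\lim_{L\to\infty}\frac{m_t(L)}L=\sup_{L>0}\frac{m_t(L)}L.\label{c3}
\end{equation}
For $k=2$ we set
\begin{equation}
c(t)=\min_M\|B(y)M\|_* .\label{c2}
\end{equation}
Here $\|\cdot\|_*$ is the nuclear norm, that is, the sum of the singular values. The minimum is over the antisymmetric $p\times p$ matrices with
\begin{equation}
v(t)-\sum_{i<j}M_{ij}[B_i,B_j](y)\in\Delta^1(y).\label{Mconstraint}
\end{equation}

\paragraph{Exact asymptotics for $\eps\to0$.}

Define a measure on $[0,T]$ by
\begin{equation}
\mm=\begin{cases}c(t)\,dt+D_0\delta_0+D_T\delta_T,&k=2,\\ c(t)\,dt,&k\ge3,\end{cases}
\end{equation}
and let $K$ be its total mass.

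\begin{theorem}
Assume (L1)--(L3), and let $k\ge2$ satisfy Eq.~\eqref{order}. If $k=2$, assume also that
\begin{equation}
|R(x)|\le C(1+|x|^3),\quad|B(x)|\le C(1+|x|^2).\label{growth}
\end{equation}

(a) Admissible controls exist, and
\begin{equation}
\inf\J_\eps=\J_*+\bigl(K+o(1)\bigr)\,\eps^{2k/(3k-2)}.\label{main}
\end{equation}

(b) Let $u_\eps$ be admissible with $\J_\eps(u_\eps)=\inf\J_\eps+o(\eps^{2\beta})$. Then its trajectory $x_\eps$ tends to $X$ in $L^2$. Moreover, weakly as measures on $[0,T]$,
\begin{align}
\eps^{-2\beta}|x_\eps-X|^2dt&\rightharpoonup2(1-\beta)\,\mm,\nonumber\\
\eps^{2-2\beta}|u_\eps|^2dt&\rightharpoonup2\beta\,\mm .\label{split}
\end{align}

(c) The function $c$ is bounded and measurable, and $c(t)>0$ if and only if $v(t)\notin\Delta^{k-1}(X(t))$. If $k\ge3$, $\dim W_t=1$ and $\bar v\neq0$, then
\begin{equation}
c(t)=\frac{(3k-2)|\bar v|^2}{24(k-2)}
\left(\frac{12(k-2)\,\Phi_t(\bar v)}{k\,|\bar v|^2}\right)^{2\beta}.\label{closed}
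\end{equation}
\end{theorem}

The proof is in the SM. It combines a lower bound valid for all controls with a construction that attains the bound and meets $x_T$ exactly. The dimensions of the spaces $\Delta^j$ are allowed to vary.

If these dimensions are constant along $X$, the theorem gives the true order in every case but a trivial one. Indeed, let $k$ be the least integer $\ge2$ with $v(t)\in\Delta^k(X(t))$ for all $t$. The coefficients of least norm in Eq.~\eqref{order} are then continuous, and the set where $v\notin\Delta^{k-1}$ is open. By (c), $K=0$ only if $v\in\Delta^1$ throughout, $X(0)=x_0$, and $X(T)=x_T$. In that case $X$ is itself admissible, and $\inf\J_\eps=\J_*+O(\eps^2)$.

The result also determines the \textit{degree of singularity} of Guerra and Sarychev \cite{guerra} for noncommuting inputs with drift. Take $x_d=0$. Let $U(h)$ be the infimum of $\|u\|_{L^2}$ over the trajectories from $x_0$ with $\J_0(u)\le\inf\J_0+h$ and $|x(T)-x_T|<h$. Their index is $\sigma_T=\limsup_{h\to0}\ln U(h)/\ln(1/h)$.

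\begin{corollary}
If (L1) holds with $E=\RR^n$, and $R(0)\in\Delta^k(0)\setminus\Delta^{k-1}(0)$ with $k\ge2$, then $\sigma_T=1-1/k$.
\end{corollary}

\paragraph{Results for low-dimensional systems.}

The planar systems of Ref.~\cite{loeber} are $\dot x=a_0+a_1x+a_2y$, $\dot y=R(x,y)+b(x,y)u$, with $a_2\ne0$ and $b$ nowhere zero. For them we take $k=2$ and find $c=0$. Let $(X,Y)$ be the outer solution. Under Eq.~\eqref{growth}, the optimal cost is $\J_*+\eps(D_0+D_T)+o(\eps)$ with
\begin{equation}
D_0=\int_{Y(0)}^{y_0}\frac{y-Y(0)}{|b(x_0,y)|}\,dy,
\end{equation}
and similarly for $D_T$. This covers the pendulum of Ref.~\cite{loeber}, where $b=1+x^2/4$, and the FitzHugh--Nagumo model with constant $b$.

Next, add any drift of at most cubic growth to the unicycle \eqref{unicycle}. The vectors $B_1$, $B_2$ and $[B_1,B_2]$ are orthonormal. Equation~\eqref{c2} gives $c=2|v_\perp|$, where $v_\perp$ is the sideways component of $v$, so
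\begin{equation}
K=D_0+D_T+2\int_0^T|v_\perp|\,dt .
\end{equation}
The same formula holds if the unicycle drives a linear subsystem and (L3) is satisfied. In that case $E\neq\RR^n$, and $X$ is found from Eq.~\eqref{outer}.

The kinematic car in chained form has $B_1=(1,0,x_2,x_3)^T$ and $B_2=(0,1,0,0)^T$. Unless $v\in\Delta^2$ at all times, we have $k=3$ and $\dim W_t=1$, and the optimal cost is of exact order $\eps^{6/7}$.

Finally, consider $\dot x_1=u_1$, $\dot x_2=u_2$,
\begin{equation}
\dot x_3=(x_1^2+x_2^2)(x_1u_2-x_2u_1),\label{quartic}
\end{equation}
with $x_d=(0,0,t)$ and both end points on $x_d$. Here $k=4$. The cheapest pulse traces one lobe of a lemniscate, and Appendix E shows that
\begin{equation}
\inf\J_\eps=\Bigl(\tfrac5{24}(36\pi)^{2/5}\,T+o(1)\Bigr)\eps^{4/5}.\label{lemniscate}
\end{equation}

\paragraph{Conclusions.}

The linear outer equations remain valid when only the Lie algebra of the inputs spans a fixed subspace. The way the limit is approached, however, changes. Reference~\cite{loeber} suggests that a finite interior control with two impulses at the ends describes every affine system. Equation~\eqref{split} shows that this is false, already for the unicycle. On any interval where $\int c\,dt>0$, the control energy grows like $\eps^{-(4k-4)/(3k-2)}$. For $k\ge3$ and $K>0$, the interior cost even dominates the boundary layers.

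Two questions remain open. We show that trains of pulses are asymptotically optimal, but we do not determine the pointwise shape of exact minimizers. Also, if $X$ meets points of higher step only at isolated times, $K$ may vanish for every $k$ allowed by Eq.~\eqref{order}. Equation~\eqref{main} is then only an upper bound. The analogy with Martinet points in motion planning \cite{motta} suggests that logarithms can appear there.

\begin{thebibliography}{99}
\bibitem{loeber} J. L\"ober, \textit{Linear structures in nonlinear optimal control}, arXiv:1604.01261; see also \textit{Optimal trajectory tracking}, arXiv:1601.03249.
\bibitem{omalley} R. E. O'Malley and A. Jameson, IEEE Trans. Autom. Control \textbf{20}, 218 (1975).
\bibitem{sannuti} P. Sannuti, Automatica \textbf{19}, 41 (1983).
\bibitem{seron} M. M. Seron, J. H. Braslavsky, P. V. Kokotovi\'c, and D. Q. Mayne, IEEE Trans. Autom. Control \textbf{44}, 829 (1999).
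\bibitem{guerra} M. Guerra and A. Sarychev, \textit{Measuring singularity of generalized minimizers for control-affine problems}, J. Dyn. Control Syst. \textbf{15}, 177 (2009), arXiv:0809.2363.
\bibitem{haynes} G. W. Haynes and H. Hermes, SIAM J. Control \textbf{8}, 450 (1970).
\bibitem{liu} W. Liu, SIAM J. Control Optim. \textbf{35}, 1328 (1997).
\bibitem{jean} F. Jean, ESAIM Control Optim. Calc. Var. \textbf{9}, 485 (2003).
\bibitem{jeanprandi} F. Jean and D. Prandi, SIAM J. Control Optim. \textbf{53}, 816 (2015).
\bibitem{gauthier} J.-P. Gauthier and V. Zakalyukin, J. Dyn. Control Syst. \textbf{12}, 371 (2006); N. Boizot and J.-P. Gauthier, \textit{Motion planning for kinematic systems}, arXiv:1203.5623.
\bibitem{motta} M. Motta and D. Prandi, \textit{Asymptotics of motion planning complexity for control-affine systems}, arXiv:2511.17130.
\bibitem{modica} L. Modica and S. Mortola, Boll. Un. Mat. Ital. B \textbf{14}, 285 (1977).
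\bibitem{harris} F. W. Harris, \textit{How many parts to make at once}, Factory \textbf{10}, 135 (1913).
\bibitem{alberti} G. Alberti and S. M\"uller, Commun. Pure Appl. Math. \textbf{54}, 761 (2001).
\bibitem{bellaiche} A. Bella\"iche, \textit{The tangent space in sub-Riemannian geometry}, Progr. Math. \textbf{144}, 1 (1996).
\bibitem{abb} A. Agrachev, D. Barilari, and U. Boscain, \textit{A Comprehensive Introduction to Sub-Riemannian Geometry} (Cambridge University Press, 2019), Chaps. 3 and 10.
\bibitem{brockett} R. W. Brockett, \textit{Control theory and singular Riemannian geometry}, in \textit{New Directions in Applied Mathematics} (Springer, 1982), p. 11.
\end{thebibliography}

\onecolumngrid
\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $\tau=\eps^\beta$ and $a=\tau^{1/k}$. For $\eps<1$ these scales satisfy
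\begin{equation}
\eps a^2=\tau^3,\qquad\eps\le\tau^2,\qquad\tau\le a^2 .\label{scales}
\end{equation}
It suffices to let $\eps\to0$ along an arbitrary sequence. The length of a horizontal path is $\int|u|$. We use the Chow--Rashevskii theorem \cite{abb}: for bracket-generating fields on a connected manifold, the infimum $d$ of the lengths of horizontal paths between two points is a finite distance, and it induces the usual topology. By (L1) this applies on every affine space $y+E$.

If a horizontal path is run with speed $|u|=|\gamma-y|+\delta$, where $\delta>0$, then it takes finite time and
\begin{equation}
\frac12\int\bigl(|\gamma-y|^2+|u|^2\bigr)\le\int|u|^2=\int|\gamma-y||u|+\delta\int|u| .\label{reparam}
\end{equation}
So, up to an arbitrarily small error, a weighted length is realized as a quadratic cost by a bounded control.

\section*{Appendix A: The cost of a single pulse}

Fix $t$, put $y=X(t)$, and drop the index $t$. We use coordinates $\xi\in\RR^p$ of weight $1$, and orthonormal coordinates $\eta_j$ on $E\ominus\Delta^1(y)$ adapted to the spaces $\Delta^l(y)$. A coordinate along $\Delta^l(y)\ominus\Delta^{l-1}(y)$ has weight $\nu_j=l$. The dilation $\Theta_a$ multiplies a coordinate of weight $\nu$ by $a^\nu$. A smooth function has \textit{order} at least $l$ if all monomials of its Taylor series have weighted degree at least $l$. The following two facts hold at every point, regular or not \cite{bellaiche,abb}.

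(P1) There is a chart $\chi_0(\xi,\eta)=y+B(y)\xi+\eta+O(|\xi|^2+|\eta|^2)$ of $y+E$ that is \textit{privileged}. This means that the component of each $B_i$ along a coordinate of weight $\nu$ has order at least $\nu-1$. Equivalently, the fields $B_i^a=a(\Theta_{1/a})_*B_i$ extend smoothly to $a=0$.

(P2) In any such chart, the limit fields $B_i^0$ are polynomial and bracket generating. The rescaled distances $a^{-1}d(\Theta_a\cdot,\Theta_a\cdot)$ converge to the distance of the $B_i^0$, uniformly on compact sets.

A bound on the weighted length does not bound the length. We therefore need a chart in which all error terms contain a factor $\xi$. For $\eta\in\Delta^1(y)^\perp\subset\RR^n$ put
\begin{equation}
\chi(\xi,\eta)=\exp\Bigl(\sum_i\xi_iB_i\Bigr)\bigl(\chi_0(0,P\eta)+Q\eta\bigr)=y+B(y)\xi+\eta+O(|\xi|^2+|\eta|^2).\label{chart}
\end{equation}
On $Q\eta=0$, the transition map $\chi_0^{-1}\circ\chi$, conjugated by $\Theta_a$, is $(\xi,\eta)\mapsto\exp(\sum\xi_iB_i^a)(0,\eta)$. This map is smooth up to $a=0$ and tangent to the identity at the origin. Hence $\chi$ restricts to a privileged chart of $y+E$.

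Since $B_i=\partial_{\xi_i}$ on $\{\xi=0\}$, Hadamard's lemma brings Eq.~\eqref{system} to the form
\begin{equation}
\dot\xi=u+g_0(\xi,\eta)[\xi,u]+R^\xi,\qquad\dot\eta_j=g_j(\xi,\eta)[\xi,u]+R^j.\label{normal}
\end{equation}
Here the $g_j$ are smooth families of bilinear maps, and $R^\xi,R^j$ are the components of $R$.

Give $\eta_j$ the truncated weight $\bar\nu_j=\min(\nu_j,k)$, and give the components of $Q\eta$ the weight $\bar\nu_j=k$. Any monomial that contains a variable with a new or changed weight has degree at least $k$. Consequently $g_j$ has order at least $\bar\nu_j-2$ for the truncated weights. The fields $B_i^0$ define the \textit{nilpotent system}
\begin{equation}
\dot\xi=u,\qquad\dot\eta_j=\hat g_j(\xi,\eta)[\xi,u],\label{nil}
\end{equation}
in which $\hat g_j$ is a homogeneous polynomial of weighted degree $\nu_j-2$. The coordinates of weight $\nu_j\le k$, together with $\xi$, form a closed subsystem, which is again bracket generating. Those of weight $\nu_j=k$ are the coordinates on $W$.

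Let $\hat\Phi(w)$ be the infimum of $\int|B(y)\xi||u|$ over the paths of this subsystem from $0$ to $(0,w)$. The latter point has $W$-component $w$, and all its coordinates of lower weight vanish.

\begin{lemma}\label{l:hom}
We have $\hat\Phi(hw)=h^{2/k}\hat\Phi(w)$ for $h>0$, and $C^{-1}|w|^{2/k}\le\hat\Phi(w)\le C|w|^{2/k}$.
\end{lemma}

\begin{proof}
Dilations give the homogeneity, and the Chow--Rashevskii theorem bounds $\hat\Phi$ on the unit sphere. Along a path from $0$ of weighted length $\ell$ we have $|\xi|^2\le C\ell$. Induction on the weight in Eq.~\eqref{nil} then gives $|\eta_j|\le C\ell^{\nu_j/2}$, which is the lower bound.
\end{proof}

\begin{lemma}\label{l:pulse}
Let $w\in W$ and $\delta>0$. There are $\ell<\infty$ and $w'\in\Delta^{k+1}(y)$ with the following property. For all small $a$, some horizontal path $\gamma$ on $[0,\ell]$ with $\|u\|_\infty=O(a)$ satisfies
\begin{equation}
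\gamma(0)=y,\qquad\gamma(\ell)=y+\tau w+a\tau w'+O(a^2\tau),\qquad
\frac12\int_0^\ell\bigl(|\gamma-y|^2+|u|^2\bigr)\le a^2\bigl(\hat\Phi(w)+\delta\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Reparametrizing as in Eq.~\eqref{reparam}, choose a bounded control $\hat u$ that steers the subsystem from $0$ to $(0,w)$ and satisfies $\frac12\int(|B(y)\xi|^2+|\hat u|^2)\le\hat\Phi(w)+\delta/2$. Let $\zeta$ be its end point in the full nilpotent system.

Apply $a\hat u$ to $\dot\gamma=B(\gamma)u$, starting at $y$. By (P1), $\Theta_{1/a}\chi^{-1}(\gamma)$ converges uniformly to the nilpotent path, so $\gamma-y=aB(y)\xi+o(a)$. By (P2), the end point of $\gamma$ can be joined to $\chi(\Theta_a\zeta)$ by a path of length $o(a)$. Append this path, run at constant speed in unit time, at a cost $o(a^2)$. Since $\tau^2\le a^2\tau$, Eq.~\eqref{chart} gives the stated end point, with $w'$ the part of $\zeta$ of weight $k+1$.
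\end{proof}

\begin{lemma}\label{l:jump}
Let $R$ be any smooth field and let $\tau=a^k\to0$. Let $x$ solve Eq.~\eqref{system} on intervals $I=[t^-,t^+]$, where $x$, $u$ and $I$ depend on $\tau$. Suppose that
\begin{equation}
|I|=O(\tau),\qquad x(t^\pm)=y+O(\tau),\qquad\tau^{-1}\pi\bigl(x(t^+)-x(t^-)-|I|R(y)\bigr)\to w .
\end{equation}
Then $\liminf a^{-2}\int_I|x-y||u|\ge\hat\Phi(w)$.
\end{lemma}

\begin{proof}
We may assume $\int_I|x-y||u|=O(a^2)$. As long as $|x-y|\le1$ we have $\frac d{dt}|x-y|^2\le C|x-y|(1+|u|)$. Hence $|x-y|=O(a)$ on $I$, and the chart applies. Since $\eta\perp B(y)\xi$, Eq.~\eqref{chart} gives
\begin{equation}
|B(y)\xi|\le(1+O(a))|x-y|,\qquad\int_I|\xi||u|=O(a^2).\label{weight}
\end{equation}

We claim that $\eta_j=O(a^{\min(\bar\nu_j,l)})$ on $I$ for $l=1,\dots,k$. The case $l=1$ has just been shown. Suppose the claim holds for some $l<k$, and let $\bar\nu_j>l$. Then $g_j$ has order at least $l-1$, so it is $O(a^{l-1})$ along the trajectory. Equations~\eqref{normal} and \eqref{weight} give $\eta_j=O(\tau)+O(a^{l+1})=O(a^{l+1})$, which proves the claim.

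Thus $\tilde\xi=\xi/a$ and $\tilde\eta_j=a^{-\bar\nu_j}\eta_j$ are bounded. With $\tilde u=u/a$ we have
\begin{equation}
\int_I|\tilde\xi||\tilde u|=O(1),\qquad\int_I|\dot{\tilde\xi}-\tilde u|=O(a+\tau/a)\to0 .\label{mass}
\end{equation}
For $\nu_j\le k$, Eq.~\eqref{normal} becomes
\begin{equation}
\dot{\tilde\eta}_j=\bigl(\hat g_j(\tilde\xi,\tilde\eta)+O(a)\bigr)[\tilde\xi,\tilde u]+a^{-\nu_j}R^j .
\end{equation}
For the same indices, define $\hat\eta_j$ by $\dot{\hat\eta}_j=\hat g_j(\tilde\xi,\hat\eta)[\tilde\xi,\dot{\tilde\xi}]$ and $\hat\eta_j(t^-)=0$. Then $(\tilde\xi,\hat\eta)$ is a path of the nilpotent subsystem. The polynomial $\hat g_j$ involves only coordinates of weight at most $\nu_j-2$. Induction on the weight, using Eq.~\eqref{mass}, therefore gives
\begin{equation}
\tilde\eta_j(s)-\tilde\eta_j(t^-)-a^{-\nu_j}\int_{t^-}^sR^j-\hat\eta_j(s)\to0\quad\text{uniformly for }s\in I .
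\end{equation}
Here the two middle terms tend to zero when $\nu_j<k$, so that $\tilde\eta_j-\hat\eta_j\to0$ is available for the next step of the induction.

At $t^\pm$, all rescaled coordinates of weight less than $k$ tend to zero. The $W$-component of $\eta(t^\pm)$ is $\pi(x(t^\pm)-y)+O(\tau^2)$, and that of $R$ is $\pi R(y)+O(a)$. So the nilpotent path starts within $o(1)$ of $0$ and ends within $o(1)$ of $(0,w)$. We close both gaps by paths of length $o(1)$. Equations~\eqref{weight} and \eqref{mass} then yield
\[
\hat\Phi(w)\le\int_I|B(y)\tilde\xi||\dot{\tilde\xi}|+o(1)\le a^{-2}\int_I|x-y||u|+o(1).\qedhere
\]
\end{proof}

Lemma~\ref{l:pulse} gives $\Phi\le\hat\Phi$, and Lemma~\ref{l:jump} with $R=0$ gives $\Phi\ge\hat\Phi$. We write $\Phi$ for both from now on.

\section*{Appendix B: Profiles and the cost density}

The time $t$ is still fixed. Call a profile on $[0,L]$ \textit{balanced} if $z_0=0$, $\sum_iw_i=L\bar v$, and $\int_0^Lz=0$. An example is the sawtooth that jumps by $h\bar v$ at the midpoints of consecutive cells of length $h$. Its cost per unit length is
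\begin{equation}
\frac{|\bar v|^2h^2}{24}+\Phi(\bar v)\,h^{2/k-1}.\label{saw}
\end{equation}
In particular, the limit in Eq.~\eqref{c3} is finite.

\begin{lemma}\label{l:balanced}
For every $\delta>0$ there are a power of two $L_0\ge1$ and a balanced profile on $[0,L_0]$ with $\E(z)\le(c+\delta)L_0$.
\end{lemma}

\begin{proof}
Let $k\ge3$. Take a profile on $[0,L]$ with $\E(z)\le cL+1$. There are continuity points $s'\in(0,1)$ and $s''\in(L-1,L)$ at which $|z|^2\le2(cL+1)$. Replace $z$ by $-\bar vs$ before $s'$, and by $\bar v(L-s)$ after $s''$. By Lemma~\ref{l:hom} this adds $O(L^{1/k})$ to the cost. The mean of the new profile is $O(1)$. Subtract it by inserting jumps at $0$ and $L$. This does not increase the integral, and the two jumps cost $O(1)$. The result is balanced and has cost at most $cL+o(L)$.

Let $k=2$. By Eq.~\eqref{saw} with small $h$, it suffices to show that $\Phi(\bar v)\le c$. Let $\xi$ be a loop in $\RR^p$ based at $0$, and put $M=\oint\xi\,d\xi^T$, which is antisymmetric. The control $a\dot\xi$ moves $y$ horizontally to
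\[
y+a^2\sum_{i<j}M_{ij}[B_i,B_j](y)+O(a^3).
\]
If $M$ satisfies Eq.~\eqref{Mconstraint}, a further segment of length $O(a^2)$ leads to $y+a^2\bar v+O(a^3)$. In that case $\Phi(\bar v)\le\oint|B(y)\xi||d\xi|$.

Now let $M$ be a minimizer in Eq.~\eqref{c2}. We realize it by sinusoids, following the idea of Ref.~\cite{brockett}. Put $G=B(y)^TB(y)$ and let $\Sigma$ be positive definite. Write
\[
\Sigma^{-1/2}M\Sigma^{-1/2}=\sum_l\omega_l(f_lg_l^T-g_lf_l^T),\qquad
\xi_l(s)=\sqrt2\,\Sigma^{1/2}(f_l\cos\omega_ls+g_l\sin\omega_ls),
\]
with $\omega_l>0$ and orthonormal vectors $f_l,g_l$. Averages over full periods satisfy
\[
\sum_l\langle\xi_l\dot\xi_l^T\rangle=M,\qquad
\sum_l\langle|B(y)\xi_l|^2\rangle\le\tr G\Sigma,\qquad
\sum_l\langle|\dot\xi_l|^2\rangle=\tr M^T\Sigma^{-1}M .
\]
For each $l$ in turn, run $\xi_l/\sqrt{T_l}$ for a large multiple $T_l$ of its period. Connect this ellipse to $0$ by a segment traversed out and back. The segments contribute nothing to $\oint\xi\,d\xi^T$, and they contribute $O(1/T_l)$ to the weighted length. Hence $\Phi(\bar v)\le\frac12\tr(G\Sigma+M^T\Sigma^{-1}M)$.

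Finally, choose $G^{1/2}\Sigma G^{1/2}=(G^{1/2}MM^TG^{1/2})^{1/2}+\delta'\mathbf 1$ and let $\delta'\to0$. The bound tends to $\|G^{1/2}M\|_*=\|B(y)M\|_*=c$.
\end{proof}

\begin{lemma}\label{l:explicit}
Let $k\ge3$ and $\bar v\ne0$. Put
\[
\varphi=\inf\{\Phi(w):w\cdot\bar v=|\bar v|^2\},\qquad
\Gamma(q)=\min_{h>0}\Bigl(\frac{|\bar v|^2h^2}{24}+qh^{2/k-1}\Bigr).
\]
Then $0<\Gamma(\varphi)\le c\le\Gamma(\Phi(\bar v))$. If $\dim W=1$, then Eq.~\eqref{closed} holds.
\end{lemma}

\begin{proof}
The upper bound is Eq.~\eqref{saw}, and $\varphi>0$ by Lemma~\ref{l:hom}. For the lower bound, write $\Gamma=\Gamma(\varphi)$ and consider the bounded nondecreasing function
\[
\psi(\sigma)=\int_0^\sigma\bigl(\Gamma-\tfrac12|\bar v|^2s^2\bigr)_+\,ds .
\]
Given a profile, put $\sigma=z\cdot\bar v/|\bar v|^2$. Between jumps $\dot\sigma=-1$, so
\[
\tfrac12|z|^2\ge\tfrac12|\bar v|^2\sigma^2\ge\Gamma+\tfrac d{ds}\psi(\sigma).
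\]
A jump that lowers $\sigma$ does not raise $\psi(\sigma)$. A jump $w$ that raises $\sigma$ by $h>0$ raises $\psi(\sigma)$ by at most
\[
\psi(h/2)-\psi(-h/2)=\max_{0\le h'\le h}\Bigl(\Gamma h'-\frac{|\bar v|^2h'^3}{24}\Bigr)\le\varphi h^{2/k}\le\Phi(w).
\]
Summing gives $\E(z)\ge\Gamma L-2\sup|\psi|$, and hence $c\ge\Gamma$.

If $\dim W=1$, then $\varphi=\Phi(\bar v)$. The minimum defining $\Gamma$ is attained at $h^{1/\beta}=12(k-2)\varphi/(k|\bar v|^2)$, which gives Eq.~\eqref{closed}.
\end{proof}

\section*{Appendix C: Lower bound}

\begin{lemma}\label{l:window}
Let $k\ge3$, and fix $t\in[0,T)$ and $L>0$. Any solutions of Eq.~\eqref{system} on $[t,t+L\tau]$ satisfy
\[
\liminf_{\eps\to0}\tau^{-3}F_\eps([t,t+L\tau])\ge m_t(L).
\]
\end{lemma}

\begin{proof}
Pass to a subsequence along which the left side is a finite limit $f$. Put $z_\eps(s)=e(t+\tau s)/\tau$, so that the state part of $\tau^{-3}F_\eps$ is $\frac12\int|z_\eps|^2ds$. Divide $[0,L]$ into cells $I_1,\dots,I_N$ of length $h=L/N$. Constants $C$ below do not depend on $h$.

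Let $s_i^\eps$ minimize $|z_\eps|$ on $I_i$. Then $h|z_\eps(s_i^\eps)|^2\le\int_{I_i}|z_\eps|^2$, which is bounded. Put $J_i=[t+\tau s_i^\eps,t+\tau s_{i+1}^\eps]$. Along a further subsequence,
\[
s_i^\eps\to s_i,\qquad\pi z_\eps(s_i^\eps)\to z_i,\qquad\tau^{-3}F_\eps(J_i)\to\mu_i,\qquad\sum_i\mu_i\le f .
\]
Set $w_i=z_{i+1}-z_i+\bar v(s_{i+1}-s_i)$. On $J_i$ we have $|x-X(t)|\le|e|+C\tau$. Equation~\eqref{scales} and the Cauchy--Schwarz inequality give
\[
a^{-2}\int_{J_i}|e||u|\le\tau^{-3}F_\eps(J_i),\qquad
a^{-2}\tau\int_{J_i}|u|\le2\sqrt{h\,\tau^{-3}F_\eps(J_i)} .
\]
Lemma~\ref{l:jump}, applied on $J_i$, therefore yields
\begin{equation}
\Phi(w_i)\le\mu_i+C\sqrt{h\mu_i}.\label{jumps}
\end{equation}
It follows that $\sum_i\Phi(w_i)\le C$, and then $\sum_i|w_i|\le C$ by Lemma~\ref{l:hom}. Since $\min_i|z_i|^2\le2f/L$, we also get $\max_i|z_i|\le C$.

Call an index $i$ \textit{heavy} if $\mu_i>h^{1/4}$, and \textit{light} otherwise. At most $fh^{-1/4}$ indices are heavy. By Eq.~\eqref{jumps} and Lemma~\ref{l:hom},
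\begin{equation}
\sum_{\rm heavy}\Phi(w_i)\le\sum_{\rm heavy}\mu_i+Ch^{1/4},\qquad
\sum_{\rm light}|w_i|\le C\sum_{\rm light}\Phi(w_i)^{k/2}\le Ch^{(k-2)/8}.\label{heavy}
\end{equation}
The last bound tends to zero because $k\ge3$, so the light jumps can be dropped. Consider the profile
\[
z(s)=z_1-\bar v(s-s_1)+\sum_{i\text{ heavy},\;ih\le s}w_i .
\]
As $h\to0$, it satisfies $z=z_i+o(1)$ in the interior of $I_i$, uniformly in $i$.

If both $i-1$ and $i$ are light, then $t+\tau I_i\subset J_{i-1}\cup J_i$. Summing over these cells gives $\sum\frac12h|z_i|^2\le\sum_{\rm light}\mu_i$. The other cells have total length $O(h^{3/4})$, and $z$ is bounded. Thus $\frac12\int|z|^2\le\sum_{\rm light}\mu_i+o(1)$. Together with Eq.~\eqref{heavy} this gives $m_t(L)\le\E(z)\le f+o(1)$ as $h\to0$.
\end{proof}

\begin{proposition}\label{p:lower}
Let $x_\eps$ solve Eq.~\eqref{system} on $[0,T]$, and suppose that the measures $\tau^{-2}F_\eps$ converge weakly to a finite measure $\mu$. Then $\mu\ge c\,dt$. If in addition $k=2$, the controls are admissible, and Eq.~\eqref{growth} holds, then $\mu(\{0\})\ge D_0$ and $\mu(\{T\})\ge D_T$.
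\end{proposition}

The measurability of $c$ is shown after Lemma~\ref{l:closing}, without using this proposition.

\begin{proof}
\textit{The case $k\ge3$.} We average over windows, as in Ref.~\cite{alberti}. For $[t',t'']\subset[0,T]$, Fubini's theorem gives
\[
\tau^{-2}F_\eps([t',t''])\ge\int_{t'}^{t''-L\tau}\frac{F_\eps([t,t+L\tau])}{L\tau^3}\,dt .
\]
Apply Fatou's lemma as $\eps\to0$ and again as $L\to\infty$, and use Lemma~\ref{l:window}. The result is $\mu([t',t''])\ge\int_{t'}^{t''}c\,dt$.

\textit{The case $k=2$, interior.} Now $\tau^2=\eps$, so $|e||u|\,dt\le\tau^{-2}F_\eps(dt)$. Moreover $e\to0$ in $L^2$, and along a subsequence almost everywhere. Let $t\in(0,T)$ be a point where $\mu$ has a finite derivative $\mu'(t)$, and put $y=X(t)$. Consider small intervals $I=[t-h,t+h]$ at whose end points $e\to0$.

As long as $|e|\le1$, we have $\frac d{ds}|e|^2\le C|e|(1+|u|)$. Hence $\limsup_\eps\sup_I|e|^2\le C\mu(I)=O(h)$, and $x=y+O(\sqrt h)$ on $I$ for small $\eps$. Let $Z$ be a limit point of the $n\times p$ matrices $|I|^{-1}\int_Ieu^T$, as first $\eps\to0$ and then $h\to0$. Since $\|eu^T\|_*=|e||u|$, we have $\|Z\|_*\le\mu'(t)$.

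On $I$ we have $\dot e=O(1)+(B(y)+O(\sqrt h))u$. Integrating $\frac d{ds}(ee^T)$ over $I$ and passing to the limit gives
\[
ZB(y)^T+B(y)Z^T=0 .
\]
Let $\Pi(s)$ be the orthogonal projector onto $\Delta^1(X(s))^\perp$. Multiplying by $\Pi(t)$ from the left and using the injectivity of $B(y)$, we get $\Pi(t)Z=0$. Therefore $Z=B(y)M$, and the same identity shows that $M$ is antisymmetric.

Next, $\Pi$ is $C^1$ and $\Pi B(X)=0$, so on $I$
\[
\frac d{ds}(\Pi e)=-\Pi(t)v(t)+\Pi(t)\sum_ju_j\,DB_j(y)e+O(\sqrt h)\,(1+|e||u|).
\]
Integrating and passing to the limit gives $\Pi(t)v(t)=\Pi(t)\sum_{i,j}M_{ij}DB_j(y)B_i(y)$. This is Eq.~\eqref{Mconstraint}. Hence $\mu'(t)\ge\|B(y)M\|_*\ge c(t)$ for almost every $t$.

\textit{The case $k=2$, end points.} Where $|e|\ge1$, Eq.~\eqref{growth} gives $|\frac d{dt}\ln|e||\le C(|e|^2+|e||u|)$. The right side has bounded integral, so the trajectories stay in a fixed compact set.

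We may assume $x_0\ne X(0)$. Fix $0<\delta<|e(0)|$, and let $t_\eps$ be the first time at which $|e|=\delta$. Then $t_\eps\le C\eps/\delta^2$ and $\int_0^{t_\eps}|u|\le C/\delta$. Let $\gamma$ be the horizontal path from $x_0$ with the same control. By Gronwall's inequality, $\gamma-x\to0$ uniformly on $[0,t_\eps]$. Hence
\[
\int_0^{t_\eps}|e||u|=\int_0^{t_\eps}|\gamma-X(0)||u|+o(1).
\]
The point $\gamma(t_\eps)$ lies in $X(0)+E$, within $2\delta$ of $X(0)$. It can be joined to $X(0)$ by a path whose weighted length tends to zero with $\delta$. Thus $\mu([0,h])\ge D_0$ for every $h>0$, and so $\mu(\{0\})\ge D_0$. Time reversal gives the bound at $T$.
\end{proof}

\section*{Appendix D: Upper bound and matching of the terminal state}

\begin{proposition}\label{p:upper}
Assume (L1)--(L3) and Eq.~\eqref{order}. For small $\eps$ there are admissible controls with
\[
F_\eps([0,T])\le\eps(D_0+D_T)+\tau^2\int_0^Tc\,dt+o(\tau^2).
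\]
\end{proposition}

No growth condition is needed here. We first collect three tools, then treat windows of length $L\tau$, and finally join the windows.

\textit{Firing.} To \textit{fire} a bounded control $u:[0,\ell]\to\RR^p$ at time $t'$ means to apply $\eps^{-1}u((\cdot-t')/\eps)$ on $[t',t'+\eps\ell]$. By Gronwall's inequality, the state stays within $O(\eps)$ of the horizontal path with the same control and initial point. For fixed $\ell$ and small $\|u\|_\infty$ and $|e(t')|$, we have during the firing
\begin{equation}
|e|\le C\bigl(\|u\|_\infty+|e(t')|+\eps\bigr),\qquad F_\eps\le C\eps\bigl(\|u\|_\infty+|e(t')|+\eps\bigr)^2.\label{fire}
\end{equation}

\textit{Kicks.} For each bracket $B_I$ and each sign there is a piecewise constant control whose multiple by $h$ moves $y$ horizontally to $y\pm h^{|I|}B_I(y)+O(h^{2|I|})$, locally uniformly in $y$. To obtain it, write the exponential of the signed bracket as a product of exponentials of generators in the free nilpotent group of step $2|I|$, and apply the Campbell--Hausdorff formula.

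Given small coefficients $\alpha=(\alpha_I)_{|I|\le j}$, concatenate these controls with $h=|\alpha_I|^{1/|I|}$. This gives a control $\kappa(\alpha)$ on $[0,1]$ that depends continuously on $\alpha$. Firing it is called a \textit{kick}. We have
\begin{equation}
\|\kappa(\alpha)\|_\infty\le C|\alpha|^{1/j},\qquad y\mapsto y+\sum_I\alpha_IB_I(y)+O(|\alpha|^2+\eps).\label{kick}
\end{equation}

\textit{Transport of errors.} Let $x,x'$ be trajectories in a fixed compact set with the same control on an interval $I$, and put $\lambda=|I|+\int_I|u|\le1$. Let $q$ be the initial value of $x'-x$. Suppose that $q$, $|I|$ and the total displacement of $x$ are $O(\tau)$. Then
\begin{equation}
x'-x=q+O(\lambda\tau)\ \text{ on }I,\qquad x'-x=q+O\bigl((\lambda^2+\tau)\tau\bigr)\ \text{ at the end of }I.\label{transport}
\end{equation}
The first estimate is Gronwall's inequality. For the second, let $y$ be the initial point of $x$. The total change of $x'-x$ is $\sum_i(\int_Iu_i)DB_i(y)q+O((\lambda^2+\tau)\tau)$. The displacement of $x$ is $B(y)\int_Iu+O(\lambda^2+\tau)$. Since $B(y)$ is injective, $\int_Iu=O(\lambda^2+\tau)$, and the estimate follows.

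\textit{Windows.} Fix $r\ge k$ with $\Delta^r(X(t))=E$ for all $t$, and put $\rho=a^{1-1/(2r)}$. Then $\rho\to0$ and $a/\rho\to0$. Let $L\ge1$ be a power of two. A control on $[t,t+L\tau]$ is \textit{closing} if the trajectory that starts at $X(t)$ satisfies
\begin{equation}
\int|u|<\rho,\qquad|e(t+L\tau)|<\rho^2\tau,\qquad\Bigl|\int e\Bigr|<\rho\tau^2.\label{closing}
\end{equation}
Let $f_{\eps,L}(t)$ be the infimum of $F_\eps([t,t+L\tau])/(L\tau^3)$ over closing controls. The inequalities are strict, so a shifted closing control is still closing for nearby $t$. Hence $f_{\eps,L}$ is upper semicontinuous, and $f_L=\limsup_\eps f_{\eps,L}$ is measurable.

\begin{lemma}\label{l:closing}
There is a constant $C$, independent of $t$ and $L$, such that $f_{\eps,L}\le C$ for $\eps<\eps_0(L)$. Moreover, $\limsup_{L\to\infty}f_L(t)\le c(t)$ for every $t<T$.
\end{lemma}

\begin{proof}
Put $y=X(t)$. While $u=0$ and $e=O(\tau)$, we have $\dot e=-v(t)+O(\tau)$ in the window, because $X$ is $C^2$.

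For the uniform bound, divide the window into $L$ cells of length $\tau$. At each midpoint apply the kick $\kappa(\tau\alpha(t))$, with $\alpha$ from Eq.~\eqref{order}. Outside the kicks, $e$ is a sawtooth of mean zero and amplitude $\tau|v(t)|/2$, up to an error $O(\tau^2)$. The three quantities in Eq.~\eqref{closing} are $O(a)$, $O(\tau^2)$ and $O(\tau^3+\eps a)=O(a\tau^2)$, with constants that depend on $L$ but not on $t$. So the control is closing for $\eps<\eps_0(L)$. By Eqs.~\eqref{fire}, \eqref{kick} and \eqref{scales}, each cell costs at most $C\tau^3$.

For the second claim, fix $t$ and $\delta>0$. Take the balanced profile $z$ on $[0,L_0]$ from Lemma~\ref{l:balanced}. For its jumps $w_i$, choose pulses and vectors $w_i'$ from Lemma~\ref{l:pulse}, with tolerances that add up to at most $\delta$. Let $L=jL_0$, and repeat $z$ periodically $j$ times. The control vanishes except for the following firings, which we shift by $O(\eps)$ so that they are disjoint and lie in the window.

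(i) At each jump of $z$, fire the corresponding pulse. It starts at $y+O(\tau)$. By Eq.~\eqref{transport} it changes $e$ by $\tau w_i+a\tau w_i'+O(a^2\tau)$. Its cost is at most $\tau^3$ times the sum of $\Phi(w_i)$, its tolerance, and $o(1)$.

(ii) Divide the window into cells of length $\tau/l$, where $l$ is a fixed integer. At each midpoint, kick by $\tau(v(t)-\bar v)/l$. This vector lies in $\Delta^{k-1}(y)$, so each such kick costs $O(\eps\tau^{2/(k-1)})=o(\tau^3)$.

(iii) At the end, kick by $-ja\tau\sum_iw_i'\in\Delta^{k+1}(y)$. Since $a\tau=a^{k+1}$, this costs at most $(C'j^{2/(k+1)}+o(1))\tau^3$, where $C'$ does not depend on $j$.

Outside the firings, $e(t+\tau s)=\tau z(s)+\tau z^{\rm low}(s)+O(a\tau)$. Here $z^{\rm low}$ is a sawtooth of mean zero and amplitude $O(1/l)$, orthogonal to $W_t$. The three quantities in Eq.~\eqref{closing} are now $O(a)$, $O(a^2\tau)$ and $O(a\tau^2)$, so the control is closing for small $\eps$. Adding the costs gives
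\[
f_L(t)\le c(t)+2\delta+Cl^{-2}+C'j^{2/(k+1)-1}.
\]
Let $l\to\infty$, then $j\to\infty$, and then $\delta\to0$.
\end{proof}

For $k\ge3$, Lemma~\ref{l:window} gives $f_L(t)\ge m_t(L)/L$. Hence $c=\lim_Lf_L$ on $[0,T)$, and $c$ is bounded and measurable. For $k=2$, $c$ is bounded by Eq.~\eqref{order}. It is lower semicontinuous because Eq.~\eqref{Mconstraint} is a closed condition on $(t,M)$.

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Fix $L$ and $\delta>0$. Constants may depend on both.

\textit{Boundary layers.} By Eq.~\eqref{reparam}, there are horizontal paths from $x_0$ to $X(0)$ and from $X(T)$ to $x_T$ with quadratic costs at most $D_0+\delta$ and $D_T+\delta$. Fire their controls on $[0,T_0]$ and on $[T_1,T]$, where $T_0$ and $T-T_1$ are $O(\eps)$. Then $e(T_0)=O(\eps)$. Solve the second firing backward from $x_T$. This shows that the terminal condition holds if $e(T_1)=e_*$, for a certain $e_*=O(\eps)$. In that case the two layers cost at most $\eps(D_0+D_T+2\delta+o(1))$.

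\textit{A shooting parameter.} Let $V$ be the smallest $QA$-invariant subspace that contains $E$. Every trajectory satisfies $Q\dot e=QAe$. So if $Qe$ vanishes at one time, then $e\in V$ at all times. In particular $e_*\in V$, and $e(T_1)\in V$ for every trajectory from $x_0$.

By Kalman's criterion, $V$ is the space reachable by $\dot Y=QAY+g$ from $0$ with smooth $E$-valued inputs $g$. We can thus choose smooth curves $Y_\theta$, depending linearly on $\theta\in V$, with
\[
Q\dot Y_\theta=QAY_\theta,\qquad Y_\theta(0)=0,\qquad Y_\theta(T)=\theta .
\]
We take $|\theta|\le\tau$ and put $\tilde e=e-Y_\theta$. Since $Q\tilde e(0)=0$, Gronwall's inequality gives
\begin{equation}
\sup_{[0,t]}|Q\tilde e|\le C\sup_{t'\le t}\Bigl|\int_0^{t'}P\tilde e\Bigr|.\label{Qbound}
\end{equation}

\textit{The control on $[T_0,T_1]$.} Let $t_1<\dots<t_m$ be the points in $[T_0+\eps,T_1-L\tau-\eps]$ of an arithmetic progression with difference $L\tau+\eps$. Put $t_{m+1}=T_1$. By averaging over the offset of the progression, we can arrange that
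\begin{equation}
L\tau\sum_{i\le m}f_{\eps,L}(t_i)\le\int_0^{T-L\tau}f_{\eps,L}\,dt .\label{offset}
\end{equation}
On each window $[t_i,t_i+L\tau]$, $i\le m$, use a closing control that attains $f_{\eps,L}(t_i)$ to within $\eps$. These controls do not depend on $\theta$.

Let $N=\lfloor a^{-2+2/r}\rfloor$. For $i\equiv1\pmod N$ and for $i=m+1$, apply a \textit{reset} on $[t_i-\eps,t_i]$. This is the kick $\kappa(\alpha)$, where $\alpha$ is the solution of least norm of
\[
\sum_{|I|\le r}\alpha_IB_I(X(t_i))=-P\tilde e(t_i-\eps).
\]
Elsewhere put $u=0$. The idle times consist of slots of length $\eps$ and of two gaps of length $O(\tau)$ next to the layers.

\textit{The error stays small.} We claim that $\tilde e(t_i)=o(\tau)$, uniformly in $i\le m+1$ and $|\theta|\le\tau$. The first reset and Eq.~\eqref{Qbound} give $\tilde e(t_1)=O(\tau^2)$. Suppose that $|\tilde e(t_j)|\le\tau$ for all $j\le i$. The following estimates then hold up to time $t_{i+1}$, with constants independent of $i$ and $\theta$.

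Let $e^j$ be the error that the $j$th closing control produces when started at $X(t_j)$. By Eq.~\eqref{transport}, on its window
\begin{equation}
e=e^j+e(t_j)+O(\rho\tau),\label{actual}
\end{equation}
while $Y_\theta$ changes by $O(\tau^2)$. By Eqs.~\eqref{transport} and \eqref{closing}, a window and an idle slot together change $\tilde e$ by $O(\rho^2\tau)$. A reset starts from $\tilde e=O(\tau)$ and ends with $P\tilde e=O(\tau^2)$. Hence
\[
|P\tilde e(t_j)|\le CN\rho^2\tau\le Ca^{1/r}\tau\qquad\text{for }j\le i+1 .
\]

We now bound the integral in Eq.~\eqref{Qbound}. A complete window contributes $L\tau P\tilde e(t_j)+O(\rho\tau^2)=o(\tau^2)$, and an idle slot contributes $O(\eps\tau)$. There are $O(1/\tau)$ of each. The $O(1/(N\tau))$ resets contribute $O(\eps)$ each, and so $O(\tau/N)$ in total. The first layer, the gaps, and one incomplete window contribute $O(\tau^2)$. For the incomplete window we use the Cauchy--Schwarz inequality and $\int|e^j|^2=O(\tau^3)$.

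Equation~\eqref{Qbound} therefore gives $Q\tilde e=o(\tau)$ up to time $t_{i+1}$. So $\tilde e(t_{i+1})=o(\tau)$, which closes the induction for small $\eps$ and proves the claim.

\textit{Matching.} The map $\theta\mapsto e(T_1)\in V$ is continuous. By the claim, $e(T_1)=\theta+o(\tau)$ uniformly. Thus $\theta\mapsto\theta-e(T_1)+e_*$ maps the ball $\{\theta\in V:|\theta|\le\tau\}$ into itself. By Brouwer's theorem it has a fixed point, and this fixed point is $o(\tau)$. For this $\theta$ the control is admissible, and $e(t_i)=o(\tau)$ uniformly in $i$.

\textit{Cost.} By Eq.~\eqref{actual} and the uniform bound in Lemma~\ref{l:closing}, the $i$th window costs at most $L\tau^3(f_{\eps,L}(t_i)+o(1))$, uniformly in $i$. The idle times cost $O(\tau^3)$ in total. By Eqs.~\eqref{fire} and \eqref{kick}, the resets cost in total
\[
O\Bigl(\frac{\eps\tau^{2/r}}{N\tau}\Bigr)=O\bigl(\tau^2(\tau/a)^{2/r}\bigr)=o(\tau^2).
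\]
Equation~\eqref{offset} and Fatou's lemma for uniformly bounded functions give
\[
\limsup_{\eps\to0}\tau^{-2}\bigl(\inf F_\eps([0,T])-\eps(D_0+D_T)\bigr)\le\int_0^Tf_L\,dt+2\delta .
\]
Let $L\to\infty$, using Lemma~\ref{l:closing} and Fatou's lemma once more, and then let $\delta\to0$.
\end{proof}

\section*{Appendix E: Proof of the main results and an exactly solvable case}

\begin{proof}[Proof of the Theorem]
Part (a) follows from Eq.~\eqref{pyth}, Propositions~\ref{p:lower} and \ref{p:upper}, and the weak compactness of bounded sets of measures. Here we use that $\eps=\tau^2$ for $k=2$, while $\eps=o(\tau^2)$ for $k\ge3$.

For (b), let $\mu_1$ and $\mu_2$ be weak limits of $\frac12\tau^{-2}|e|^2dt$ and $\frac12\tau^{-2}\eps^2|u_\eps|^2dt$ along a subsequence. Apply Proposition~\ref{p:lower} to the same trajectories, with $\lambda\eps$ in place of $\eps$. This gives
\[
\mu_1+\lambda^2\mu_2\ge\lambda^{2\beta}\mm\qquad\text{for all }\lambda>0 .
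\]
At $\lambda=1$ both sides have mass $K$, so they are equal. Evaluate on any Borel set and differentiate at $\lambda=1$. The result is $\mu_2=\beta\mm$ and $\mu_1=(1-\beta)\mm$, whatever the subsequence.

For (c), boundedness and measurability were shown in Appendix D. If $k=2$, then $c(t)=0$ exactly when $M=0$ satisfies Eq.~\eqref{Mconstraint}. If $k\ge3$ and $\bar v=0$, the zero profile gives $c(t)=0$. Lemma~\ref{l:explicit} covers the remaining assertions.
\end{proof}

\begin{proof}[Proof of the Corollary]
Here $X=0$, $\J_*=0$ and $v=-R(0)$, and $c$ is a positive constant. Proposition~\ref{p:upper} gives admissible controls with $\J_\eps\le C\eps^{2\beta}$, so $\inf\J_0=0$. Choosing $C\eps^{2\beta}=h$ gives $U(h)^2\le2h/\eps^2=O(h^{1-1/\beta})$.

The first assertion of Proposition~\ref{p:lower} uses neither the boundary conditions nor Eq.~\eqref{growth}. It shows that, for small $\eps$, every trajectory satisfies $\J_\eps\ge\frac12Tc\,\eps^{2\beta}$. Choosing $\frac12Tc\,\eps^{2\beta}=2h$ gives $U(h)^2\ge2h/\eps^2\ge C^{-1}h^{1-1/\beta}$. Hence $\sigma_T=(1/\beta-1)/2=1-1/k$.
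\end{proof}

It remains to derive Eq.~\eqref{lemniscate}. Let $(\varrho,\vartheta)$ be polar coordinates in the plane of $\xi=(x_1,x_2)$. For the system \eqref{quartic} we have $[B_1,B_2]=4\varrho^2\partial_3$, so $E=\RR^3$ and $X=x_d$. On the $x_3$-axis, $\Delta^3$ is the horizontal plane and $\Delta^4=\RR^3$. Thus $k=4$, $\dim W_t=1$ and $\bar v=(0,0,1)$.

The system is its own nilpotent approximation at every point of the axis. So $\Phi(\bar v)$ is the least weighted length $\ell=\oint\varrho\,|d\xi|$ of a planar loop based at $0$ with $\oint\varrho^4d\vartheta=1$. Use the weighted arc length $s\in[0,\ell]$ as parameter, and put $H=\varrho^2/2$. Then $ds^2=dH^2+\varrho^4d\vartheta^2$, and
\begin{equation}
1=\oint\varrho^4d\vartheta\le2\int_0^\ell H\sqrt{1-H'^2}\,ds\le\frac{\ell^2}\pi .
\end{equation}
The last step is Dido's inequality, since the integral is the area under a curve of length $\ell$ with both ends on a line. The lobe $\varrho^2=(2/\sqrt\pi)\sin2\vartheta$, $0\le\vartheta\le\pi/2$, gives equality. Hence $\Phi(\bar v)=\sqrt\pi$, and Eq.~\eqref{closed} yields $c=\frac5{24}(6\sqrt\pi)^{4/5}=\frac5{24}(36\pi)^{2/5}$.

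\end{document}
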